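# Exponential Error Rates for Constrained Clustering under Arbitrary Graph Induced Fair Planted Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A *representation graph* records which nodes can stand in for one another. A clustering is fair if every node has a proportional share of its representatives in each cluster. Gupta and Dukkipati showed that constrained spectral clustering misplaces an $O(pN\ln N/\gamma^2)$ fraction of the $N$ nodes of a fair planted partition, where $p$ is the largest edge probability and $\gamma$ is an eigengap. Their theorem needs a regular representation graph, $K$ equal clusters, and logarithmic degrees. We remove all three requirements using a semidefinite relaxation. For clusters of comparable sizes, its expected error is $O\big((pm/\gamma^2)\,e^{-cK\gamma^2/(\tau pN)}\big)$ once $\gamma^2\ge Cpm$. Here $m\le N$ and $\tau\le1$ are the dimension and the largest leverage score of the subspace defined by the constraint. The hypothesis that gave weak consistency now gives exact recovery, and a restrictive constraint permits recovery even when the average degree tends to zero. A lower bound shows that the exponent is optimal, including its leading constant when the signal is weak.

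## 1 Introduction

Suppose a university divides its students into houses by clustering their friendship network. It also wants each student to find, in every house, a fair share of the peers who could speak for them. Gupta and Dukkipati (2022a) formalized this individual level requirement and proved that a constrained form of spectral clustering is weakly consistent under it. They left open whether their regularity assumption can be relaxed. Their analysis also treats the constraint only as an obligation, although it rules out most clusterings and so carries information. This paper removes the regularity assumption and measures that information.

**Informal problem description:** We observe a similarity graph $\mathcal G$ and a representation graph $\mathcal R$ on the same nodes. The edges of $\mathcal G$ are random, and depend both on $\mathcal R$ and on a hidden partition that is fair with respect to $\mathcal R$. The task is to recover this partition.

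**Contributions and results:** *First*, in Section 3, we describe a semidefinite algorithm, RepSDP. Its error decays exponentially, with no regularity assumption on $\mathcal R$ and with unequal clusters allowed (Theorem 4.1). The noise level in the bound shrinks as the constraint becomes more restrictive.

*Second*, we find the leading constant of the exponent in the weak signal regime (Theorem 4.2). We prove a matching lower bound for all estimators on a family of representation graphs whose leverage scores range from $1$ down to order $K/N$ (Theorem 4.3).

*Third*, we revisit the original spectral algorithms. We improve the bound for the unnormalized one (Theorem 4.4), and show that both can be inconsistent when $\mathcal R$ is irregular (Proposition 5.1).

Finally, *fourth*, we prove a logarithm-free bound for a sparse random matrix compressed to an arbitrary subspace (Lemma A.3). This is the main new tool.

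**Related work:** The best guarantees we know of for this model are those of Gupta and Dukkipati (2022a,b), which extend the analysis of protected groups by Kleindessner et al. (2019). All of them give polynomial error rates. Bello and Honorio (2020) showed that parity constraints can help a semidefinite program recover binary labels exactly, in a different model of noisy observations on a fixed graph.

Without constraints, the minimax rate for block models is due to Zhang and Zhou (2016), and Gao et al. (2017) attain it efficiently. Abbe and Sandon (2015) give exact recovery thresholds for a bounded number of blocks. The closest work to ours is by Fei and Chen (2019, 2020). They prove exponential rates for semidefinite programming, with the sharp constant for two equal clusters. Guo et al. (2026) study such programs with logarithmically many clusters. In our model the expected adjacency matrix need not have low rank, and the exponent can exceed the unconstrained minimax exponent by the factor $1/\tau$.

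We borrow from Fei and Chen (2019) the division of the noise into a linear and a quadratic part. We replace their trimming argument with a barrier argument in the spirit of Batson et al. (2012) and Srivastava and Vershynin (2013). Related norm bounds appear in Vershynin (2011) and Bandeira and van Handel (2016).

**Notation:** The node set is $[N]$. The symmetric binary matrices $A$ and $R$ are the adjacency matrices of $\mathcal G$ and $\mathcal R$. Only $\mathcal R$ may have loops. A map $\pi:[N]\to[K]$ defines $K\ge2$ nonempty clusters $\mathcal C_k$, with sizes $n_k$ and indicator vectors $\theta_k$. Put
$$\Theta=[\theta_1,\dots,\theta_K],\qquad n=\max_k n_k,\qquad n_0=\min_k n_k,\qquad \beta=n/n_0 .$$
We write $J=\mathbf 1\mathbf 1^\top$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The letters $c,C$ denote positive constants that may change between lines and depend only on their subscripts. The error $M$ is the fraction of misclustered nodes under the best permutation of labels. The measure used by Gupta and Dukkipati is $2M$.

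## 2 Representation-aware spectral clustering

We first recall the setting of Gupta and Dukkipati (2022a). A partition is *fair* if
$$\frac1{n_k}\sum_{j\in\mathcal C_k}R_{ij}=\frac1N\sum_{j}R_{ij}\qquad\text{for all } i\in[N],\ k\in[K].$$
Equivalently, every $\theta_k$ lies in $\mathcal F=\mathrm{null}\{R(I-J/N)\}$. Let $m=\dim\mathcal F$, and let the columns of $Y\in\mathbb R^{N\times m}$ be an orthonormal basis of $\mathcal F$.

Let $D$ be the degree matrix of $\mathcal G$ and $L=D-A$. The algorithm URepSC puts the $K$ lowest eigenvectors of $Y^\top LY$ in a matrix $Z$ and runs $k$-means on the rows of $YZ$. The algorithm NRepSC instead uses the generalized eigenvectors of $(Y^\top LY,\,Y^\top DY)$. Throughout, the $k$-means step may return any solution whose cost is within a factor $1+\epsilon$ of the optimum.

Their Theorem 4.1 concerns the model of Section 4.1, with a regular $\mathcal R$, equal fair clusters, and $p\gtrsim\ln N/N$. Up to constants, it states that
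$$\gamma^2\gtrsim(2+\epsilon)\,pNK\ln N\quad\Longrightarrow\quad M\lesssim(2+\epsilon)\frac{pN\ln N}{\gamma^2}\tag{1}$$
with probability at least $1-2N^{-\alpha}$. Here $\gamma$ is the gap between the $K$th and $(K+1)$th smallest eigenvalues of $Y^\top\mathbb E[L]\,Y$. Their theorem for NRepSC has a stronger hypothesis on this gap.

## 3 Representation-aware semidefinite clustering (RepSDP)

The matrix $X^*=\Theta\Theta^\top$ has unit diagonal and nonnegative entries. The spectral relaxation discards both properties, and we keep them. With $S=\sum_kn_k^2$, we solve
$$\max_X\ \langle A,X\rangle\quad\text{s.t.}\quad X\succeq J/K,\quad X_{ii}=1,\quad X_{ij}\ge0,\quad\langle J,X\rangle=S,\quad R(I-J/N)X=0.\tag{2}$$
Since $X^*-J/K=\Theta(I-\mathbf 1\mathbf 1^\top/K)\Theta^\top\succeq0$, the matrix $X^*$ is feasible whenever $\pi$ is fair. All constraints but the last are standard (Frieze and Jerrum, 1997; Perry and Wein, 2017; Fei and Chen, 2019).

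> **Algorithm 1: RepSDP**
> 1. **Input:** $A$, $R$, $K$, $S$.
> 2. Compute an optimal solution $\hat X$ of (2).
> 3. Run $(1+\epsilon)$-approximate $k$-means with $K$ centers on the rows of $\hat X$.
> 4. **Return:** the resulting clusters.

*Remark 1 (Inputs).* No edge probability is needed. For equal clusters $S=N^2/K$, so the inputs are those of URepSC. For unequal clusters we assume that $S$ is known.

*Remark 2 (Computational cost).* Problem (2) is a semidefinite program of polynomial size, and we analyze its exact optimum. Solving it costs more than an eigendecomposition.

## 4 Analysis

### 4.1 $\mathcal R$-PP model

Fix $1\ge p\ge q\ge r\ge s\ge0$ and define
$$B=sJ+(q-s)R,\qquad W_{ij}=\mathbb 1\{\pi(i)=\pi(j)\}\,\big[(p-q)R_{ij}+(r-s)(1-R_{ij})\big].$$

**Definition 4.1** ($\mathcal R$-PP; Gupta and Dukkipati, 2022a). The entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $B_{ij}+W_{ij}$.

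Thus neighbors in $\mathcal R$ are joined with probability $p$ within a cluster and $q$ across clusters. For other pairs the probabilities are $r$ and $s$. Write $\mathcal A=\mathbb EA$ and $\mathcal L=\mathbb EL$.

Let $L_W=\mathrm{diag}(W\mathbf 1)-W$, and define the *gap*
$$\gamma=\min\{x^\top L_Wx:\ x\in\mathcal F,\ \Theta^\top x=0,\ \|x\|=1\}.$$

**Assumption 4.1.** The partition $\pi$ is fair, $m>K$, and $\gamma>0$.

This assumption is in force from now on. Fairness implies $m\ge K$, and if $m=K$ then $\mathcal R$ alone determines the partition.

Let $\Pi=YY^\top$. The *leverage scores* are $\tau_i=\Pi_{ii}$, and they sum to $m$. The noise will be measured by
$$\tau=\max_i\tau_i,\qquad \nu=\max_i\sum_j\mathcal A_{ij}\tau_j,\qquad w=\min\Big\{pn,\ \max_i\sum_j\mathcal A_{ij}\Big\}.$$
Note that $m/N\le\tau\le1$, $\tau n\ge1$, $|\Pi_{ij}|\le\tau$, and $\nu\le pm$. The next lemma shows that $\gamma$ extends the gap in (1) and has an explicit lower bound for every $\mathcal R$.

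**Lemma 4.1.**

1. $\min\{p-q,r-s\}\,n_0\le\gamma\le\min\{pn,2w\}$.
2. $\Pi B\Pi$ is a multiple of $J$.
3. If $\mathcal R$ is regular, then $\gamma$ is the gap between the $K$th and $(K+1)$th smallest eigenvalues of $Y^\top\mathcal LY$.

### 4.2 Consistency results

**Theorem 4.1 (Error bound for RepSDP).** There are universal constants $c,C$ such that, for every representation graph, if $\gamma^2\ge C\nu$ then
$$\mathbb EM\le C(2+\epsilon)\beta^3\,\frac{\nu}{\gamma^2}\,\exp\Big(-\frac{c\,\gamma^2}{\beta^2\tau w}\Big).$$
In particular, for equal clusters and $\gamma^2\ge Cpm$,
$$\mathbb EM\le C(2+\epsilon)\,\frac{pm}{\gamma^2}\,\exp\Big(-\frac{cK\gamma^2}{\tau pN}\Big).\tag{3}$$

The next two theorems are stated in terms of
$$\Phi=\frac{\gamma^2}{4\tau pn}.$$

**Theorem 4.2 (Sharp exponent).** Consider a sequence of models with $\beta$ and $\epsilon$ bounded. Suppose that $\Phi$, $\tau n$, and $\gamma^2/(K\nu)$ tend to infinity, and that $\gamma/(pn)\to0$. Then RepSDP satisfies $\mathbb EM\le e^{-(1-o(1))\Phi}$.

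**Theorem 4.3 (Lower bound).** Let $K,\ell\ge2$ and $m=K\ell+1$. Let $b=1$, or let $b\ge5$ be an integer not divisible by $3$. There is a regular graph $\mathcal R$ on $N=mb$ nodes, with a loop at each node, such that $\dim\mathcal F=m$, $\tau=1/b$, and the following holds.

Let $\mathcal P$ be the set of fair partitions with one cluster of size $(\ell+1)b$ and $K-1$ clusters of size $\ell b$. Suppose that $p-q=r-s>0$, $s>0$, and $p<1$. Then $\gamma=(p-q)\ell b$ for all $\pi\in\mathcal P$, and every estimator satisfies
$$\max_{\pi\in\mathcal P}\mathbb EM\ge\frac1{16K}\exp\big(-\varrho\,(\Phi+3\sqrt\Phi)\big),\qquad\varrho=\frac{(1+1/\ell)\,p}{s(1-p)}.$$
The estimator may know $R$, $S$, and the four probabilities.

**Theorem 4.4 (Improved error bound for URepSC).** Let $\mathcal R$ be regular and the clusters equal. For every $\alpha>0$, if $\gamma^2\ge C_\alpha\tau pN\ln N$, then URepSC satisfies
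$$M\le C_\alpha(2+\epsilon)\frac{p(m+\ln N)}{\gamma^2}$$
with probability at least $1-2N^{-\alpha}$.

The theorems are proved in Appendix A and the lemmas in Appendix B. For the upper bounds on RepSDP, we show that **(i)** the constraints cancel $B$ exactly, whatever the degrees of $\mathcal R$ are, and **(ii)** the noise acts only through its compression to $\mathcal F$.

### 4.3 Discussion

Markov's inequality and the bound $\mathrm P(M>0)\le N\,\mathbb EM$ give two consequences of Theorem 4.1.

**Corollary 4.1 (Weak consistency).** If $\beta,\epsilon$ are bounded and $\gamma^2/\nu\to\infty$, then RepSDP has $M=o(1)$ with probability $1-o(1)$. In particular, $\gamma^2/(pm)\to\infty$ suffices.

**Corollary 4.2 (Exact recovery).** If $\gamma^2\ge C_{\alpha,\beta}(\nu+\tau w\ln N)$, then RepSDP has $M=0$ with probability at least $1-(2+\epsilon)N^{-\alpha}$.

For equal clusters, $\nu+\tau w\ln N\le pN(1+K^{-1}\ln N)$. So the hypothesis of (1), with a large enough constant, already implies that RepSDP makes no mistakes. The bound in (1) cannot give this conclusion, because $\gamma\le pN$ keeps it at least of order $\ln N/N$. When $R=J$ there is no constraint, and (3) recovers the exponent of Fei and Chen (2019).

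**Corollary 4.3 (Optimality).** Consider the family in Theorem 4.3, with $\epsilon$ bounded.

1. If $K$ and $\varrho$ are bounded, weak consistency uniformly over $\mathcal P$ is possible if and only if $\gamma^2/(pm)\to\infty$.
2. If $\ell\to\infty$, $p\to0$, $s/p\to1$, and $\Phi/K^2\to\infty$, the minimax risk is $e^{-(1+o(1))\Phi}$, and RepSDP attains it.

*Proof.* Here $\tau n=\ell+1$. In the first case $\Phi\asymp\gamma^2/(pm)$, so Corollary 4.1 and Theorem 4.3 apply. In the second case $\varrho\to1$, $\ln K=o(\Phi)$, $\gamma/(pn)\le1-s/p$, and $\gamma^2/(K\nu)\ge4\Phi/K^2$. So Theorems 4.2 and 4.3 match. ∎

## 5 Examples

**Restrictive constraints:** Take the graph of Theorem 4.3 with $K=2$, $m\asymp\sqrt N$, and $(p,q,r,s)=(4,3,2,1)\lambda/N$. Then $\gamma\asymp\lambda$, and Corollary 4.2 gives exact recovery at $\lambda=C\ln N/\sqrt N$. At this density almost every node of $\mathcal G$ is isolated.

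**Sparse representation graphs:** Let $\mathcal R$ have maximum degree $d$. Let $p>q$ be constants, let $r=2s=2\lambda/N\to0$, and let $K,\beta$ be bounded. Then $\nu\le d+2\lambda$ and $\gamma\gtrsim\lambda$, so $\lambda/\sqrt d\to\infty$ gives weak consistency. The hypothesis of (1) would require $d+\lambda\gtrsim\sqrt{N\ln N}$.

**Unequal protected groups:** Two groups of different sizes are enough to defeat both spectral algorithms.

**Proposition 5.1.** Let $K=2$, and let $\mathcal R$ consist of two cliques with loops, of sizes $N/4$ and $3N/4$, each split evenly between the clusters. There are constants $p>q>r>s>0$ and $\delta>0$ such that, for $\epsilon\le1/5$ and with probability $1-o(1)$, URepSC and NRepSC have $M\ge\delta$ while RepSDP has $M=0$.

## 6 Conclusion

Fair planted partitions can be recovered at an exponential rate without any regularity of the representation graph, and the constraint itself improves the rate. The lower bound applies to one family of representation graphs, so we do not claim optimality for each individual $\mathcal R$. Open directions include **(i)** the sharp exponent when $\gamma\asymp pn$, **(ii)** adaptation to an unknown $S$, **(iii)** partitions that are only approximately fair, and **(iv)** achieving these rates at the cost of a spectral method.

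## References

- E. Abbe and C. Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. *FOCS*, 2015.
- A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
- J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- K. Bello and J. Honorio. Fairness constraints can help exact inference in structured prediction. arXiv:2007.00218, 2020.
- C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.
- Y. Fei and Y. Chen. Exponential error rates of SDP for block models: Beyond Grothendieck's inequality. *IEEE Trans. Inf. Theory*, 2019.
- Y. Fei and Y. Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. *IEEE Trans. Inf. Theory*, 2020.
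- A. Frieze and M. Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. *Algorithmica*, 1997.
- C. Gao, Z. Ma, A. Zhang, and H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR*, 2017.
- S. Guo, E. Fang, and J. Lu. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303, 2026.
- S. Gupta and A. Dukkipati. Consistency of constrained spectral clustering under graph induced fair planted partitions. *NeurIPS*, 2022a. arXiv:2105.03714.
- S. Gupta and A. Dukkipati. On consistency of constrained spectral clustering under representation-aware stochastic block model. arXiv:2203.02005, 2022b.
- M. Kleindessner, S. Samadi, P. Awasthi, and J. Morgenstern. Guarantees for spectral clustering with fairness constraints. *ICML*, 2019.
- J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.
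- P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*, 2000.
- A. Perry and A. Wein. A semidefinite program for unbalanced multisection in the stochastic block model. *SampTA*, 2017.
- N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 2013.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- R. Vershynin. Spectral norm of products of random and deterministic matrices. *Probab. Theory Relat. Fields*, 2011.
- A. Zhang and H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.*, 2016.

## Appendix A: Proof of Theorems 4.1–4.4 and Proposition 5.1

The analysis of RepSDP has three steps.

1. Bound $M$ by a scalar error $t$ of the matrix $\hat X$ (Lemma A.1).
2. Bound $t$ deterministically by a quadratic and a linear noise term (Lemma A.2).
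3. Bound the expectations of these two terms (Lemmas A.3 and A.4).

Let $f_i^\top$ be the $i$th row of $Y$, so that $\|f_i\|^2=\tau_i$ and $\sum_if_if_i^\top=I$. Define
$$E=A-\mathcal A,\qquad \xi=\Pi E\Theta,\qquad \Xi=\|\xi\|_F/\sqrt{n_0},\qquad P=\sum_k\theta_k\theta_k^\top/n_k,$$
$$\Delta=\hat X-X^*,\qquad\Psi=(I-P)\hat X(I-P),\qquad t=\operatorname{tr}\Psi.$$

The first lemma adapts Lemma 5.3 of Lei and Rinaldo (2015) so that it needs no smallness condition.

**Lemma A.1.** Suppose the rows of a matrix $U^*$ are equal within each cluster and at distance at least $\delta$ across clusters. For any matrix $U$ of the same size, $(1+\epsilon)$-approximate $k$-means on the rows of $U$ gives $NM\le16\beta(2+\epsilon)\|U-U^*\|_F^2/\delta^2$.

**Lemma A.2.** We have $\|\Delta\|_F^2\le2nt$. Suppose further that $\eta\ge0$ and $y\in[0,\infty)^N$ satisfy
$$Y^\top EY\preceq4\eta I+Y^\top\mathrm{diag}(y)Y.\tag{4}$$
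Then, for every $u\ge0$,
$$(\gamma-4\eta-6\beta u)\,t\le2\|y\|_1+3\sum_{i,k}(|\xi_{ik}|-u)_+,\tag{5}$$
$$(\gamma-4\eta-u-12\beta\Xi)\,t\le2\|y\|_1+2\sum_{i,k}(\xi_{ik}-\xi_{i\pi(i)}-u)_+.\tag{6}$$

Rows of $X^*$ from different clusters have squared distance at least $2n_0$. The two lemmas therefore give
$$M\le16(2+\epsilon)\beta^2\,t/N.\tag{7}$$

In a sparse graph $Y^\top EY$ can have large eigenvalues. The next lemma absorbs them into a diagonal matrix of exponentially small trace. Its proof works for any edge probabilities and any $Y$ with orthonormal columns.

**Lemma A.3.** Let $\Sigma_i=\sum_j\mathcal A_{ij}f_jf_j^\top$ and $\nu_*=\max_i\|\Sigma_i\|$. If $\eta\ge C\sqrt\nu$, there is a random vector $y\ge0$, depending on $A$ and on auxiliary randomness, such that (4) always holds and
$$\mathbb E\|y\|_1\le C\,\frac{N\nu}\eta\exp\Big(-c\min\Big\{\frac{\eta^2}{\nu_*},\frac\eta\tau\Big\}\Big).$$

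Observe that $\nu=\max_i\operatorname{tr}\Sigma_i$ and $\Sigma_i\preceq pI$. Since $\tau n\ge1$ and $\nu\le\tau\max_i\sum_j\mathcal A_{ij}$, we get
$$\nu_*\le\min\{p,\nu\}\le\tau w.\tag{8}$$

**Lemma A.4.** Let $Z$ be a sum of independent centered variables bounded in absolute value by $\Lambda$, and let $V=\operatorname{Var}Z$. For $u>0$, $0<\delta<1$, and $0<\lambda\le1/(2\Lambda)$,
$$\mathbb E(|Z|-u)_+\le C_\delta\frac Vu\exp\Big(-(1-\delta)\lambda u+\tfrac12e^{\lambda\Lambda}\lambda^2V\Big).$$

We also use Talagrand's inequality in the following form (Massart, 2000, Theorem 4). Let $Z$ be a sum of independent centered vectors in a Euclidean space, each of norm at most $\Lambda$. Suppose $\operatorname{Var}\langle U,Z\rangle\le\sigma^2$ for all unit vectors $U$. Then, with probability at least $1-e^{-x}$,
$$\|Z\|\le2\,\mathbb E\|Z\|+C(\sigma\sqrt x+\Lambda x).\tag{9}$$

### A.1 Proof of Theorem 4.1

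For any vector $z$,
$$(\Pi Ez)_i=\sum_{j<l}E_{jl}(\Pi_{ij}z_l+\Pi_{il}z_j).\tag{10}$$
If $\|z\|_\infty\le1$, the summands are bounded by $2\tau$. Taking $z=\theta_k$ shows that $V_{ik}=\operatorname{Var}\xi_{ik}$ is at most $2\sum_j\Pi_{ij}^2\sum_{l\in\mathcal C_k}\mathcal A_{jl}$. Since $\sum_j\Pi_{ij}^2=\tau_i$,
$$V_{ik}\le2\tau w,\qquad\sum_{i,k}V_{ik}\le2\sum_{j,l}\tau_j\mathcal A_{jl}\le2N\nu.\tag{11}$$

Set $\eta=\gamma/16$ and $u=\gamma/(24\beta)$, and take $y$ from Lemma A.3. The left side of (5) equals $\gamma t/2$. Lemma 4.1 gives $\eta\le w$, so (8) and Lemma A.3 give
$$\mathbb E\|y\|_1\le C\frac{N\nu}\gamma\, e^{-c\gamma^2/(\tau w)}.$$

Apply Lemma A.4 to $\xi_{ik}$ with $\Lambda=2\tau$, $\delta=1/4$, and $\lambda=u/(4\tau w)$. Here $\lambda\Lambda\le1/24$ and $\lambda^2V_{ik}\le\lambda u/2$, so the exponent is at most $-\lambda u/4$. Summing with (11),
$$\sum_{i,k}\mathbb E(|\xi_{ik}|-u)_+\le C\beta\frac{N\nu}\gamma\, e^{-c\gamma^2/(\beta^2\tau w)}.$$
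Substituting both estimates into (5) and using (7) proves the theorem. ∎

### A.2 Proof of Theorem 4.2

Fix $\delta\in(0,1/10)$, and set $\eta=\delta\gamma/4$ and $u=(1-3\delta)\gamma$. Lemma A.3 eventually applies. On the event $\mathcal E=\{12\beta\Xi\le\delta\gamma\}$, the left side of (6) is at least $\delta\gamma t$.

*The quadratic term.* Both $\gamma^2/p=4\tau n\Phi$ and $\gamma/\tau=4(pn/\gamma)\Phi$ are $\omega(\Phi)$. Since $\nu_*\le p$, Lemma A.3 gives $\mathbb E\|y\|_1=o(N\gamma e^{-\Phi})$.

*The linear term.* For $k\ne\pi(i)$, use (10) with $z=\theta_k-\theta_{\pi(i)}\in\mathcal F$. This gives
$$\operatorname{Var}(\xi_{ik}-\xi_{i\pi(i)})\le\frac p2\sum_{j,l}(\Pi_{ij}z_l+\Pi_{il}z_j)^2=p\big(\tau_i\|z\|^2+z_i^2\big)\le\bar V:=p(2\tau n+1).$$
By (11), these variances sum to at most $8KN\nu$. Take $\lambda=u/\bar V$ in Lemma A.4. Then $2\tau\lambda\le\gamma/(pn)\to0$, so the exponent is at most
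$$-\big(\tfrac12-\delta-o(1)\big)u^2/\bar V=-(1-2\delta-o(1))(1-3\delta)^2\,\Phi.$$
This is eventually at most $-(1-9\delta)\Phi$. As $K\nu=o(\gamma^2)$, the sum in (6) has expectation $o(N\gamma e^{-(1-9\delta)\Phi})$.

*The event $\mathcal E$.* The matrix $\xi$ is the sum over $j<l$ of the independent terms $E_{jl}\Pi(e_je_l^\top+e_le_j^\top)\Theta$. Each has Frobenius norm at most $2\sqrt\tau$. By (11), $\mathbb E\|\xi\|_F^2\le2Kn\nu$. If $\|U\|_F=1$, then $\operatorname{Var}\langle U,\xi\rangle\le2p\|\Pi U\Theta^\top\|_F^2\le2pn$. By (9), with probability at least $1-e^{-\Phi}$,
$$\frac{\|\xi\|_F}{\sqrt n}\le C\Big(\sqrt{K\nu}+\frac\gamma{\sqrt{\tau n}}+\frac\gamma{pn}\cdot\frac\gamma{\sqrt{\tau n}}\Big)=o(\gamma).$$
So eventually $\mathrm P(\mathcal E^c)\le e^{-\Phi}$.

Use (7) on $\mathcal E$ and $M\le1$ off it. We obtain $\mathbb EM\le e^{-\Phi}+o(e^{-(1-9\delta)\Phi})$. Since $\delta$ is arbitrary, the theorem follows. ∎

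### A.3 Proof of Theorem 4.3

*The graph.* Divide the nodes into $m$ blocks of size $b$. We construct $R$ so that $\mathcal F$ consists exactly of the vectors that are constant on blocks. For $b=1$ take $R=J$. Otherwise, let $T$ be the cyclic shift on $\mathbb Z_b$ and put
$$R=I_m\otimes(I+T+T^{-1})+(J_m-I_m)\otimes(I+T^2+T^{-2}).$$
As $b\ge5$, this is a symmetric binary matrix with unit diagonal and row sums $3m$.

Let $\phi_j$ be the $j$th Fourier vector on $\mathbb Z_b$ and $z=2\cos(2\pi j/b)$. The vector $x\otimes\phi_j$ is an eigenvector of $R$, with eigenvalue
$$(1+z)(2-z)\ \text{ if }x\perp\mathbf 1,\qquad(1+z)\big((m-1)z-(m-2)\big)\ \text{ if }x=\mathbf 1.$$
We have $z\neq-1$ because $3\nmid b$. We have $z\ne(m-2)/(m-1)$ because $z$ is an algebraic integer. Thus the eigenvalue vanishes exactly when $x\perp\mathbf 1$ and $j=0$.

Since $\mathcal F=\mathrm{span}\{\mathbf 1\}\oplus(\mathrm{null}\,R\cap\mathbf 1^\perp)$, the space $\mathcal F$ is as claimed, and $\tau=1/b$. The fair partitions are those that split no block. With $a=p-q=r-s$, the matrix $L_W$ is $a$ times the Laplacian of the disjoint cliques on the clusters. Hence $\gamma=a\ell b$, and
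$$\ell b^2a^2/4=(1+1/\ell)\,p\,\Phi.\tag{12}$$

*Reduction to testing.* As in Zhang and Zhou (2016), we reduce the problem to estimating one label. Let $h=\lfloor(\ell-1)/2\rfloor$. Assign $\ell-h$ blocks permanently to each cluster, and call the other $Kh+1$ blocks *free*. Let $\mathcal P_0\subseteq\mathcal P$ contain the labelings consistent with this assignment.

For two members of $\mathcal P_0$, each cluster of one shares at least half its nodes with the equally labeled cluster of the other. So the identity is an optimal permutation, and their distance is the fraction of blocks with different labels. Replace the estimator by its nearest member $\tilde\pi$ of $\mathcal P_0$. By the triangle inequality, this at most doubles the error.

Draw $\pi$ uniformly from $\mathcal P_0$ and fix a free block. With probability $(h+1)/(Kh+1)$, the other blocks are split equally among the clusters. Given their labels in that case, the label of the fixed block is uniform on $[K]$. Let $\mathrm P_k$ be the law of $A$ when this label is $k$. Suppose that $\sum_A\min\{\mathrm P_k(A),\mathrm P_l(A)\}\ge\Omega$ for all such laws with $k\ne l$. Then $\tilde\pi$ mislabels the block with conditional probability at least $\Omega/2$. Summing over the free blocks,
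$$\max_{\pi\in\mathcal P}\mathbb EM\ge\frac{h+1}{4m}\,\Omega\ge\frac\Omega{16K}.$$

*The testing bound.* The laws $\mathrm P_k$ and $\mathrm P_l$ differ on $2\ell b^2$ pairs. On each such pair the two means lie in $[s,p]$ and differ by $a$. Let $\mathrm Q$ be the product law whose means are the midpoints, and let $U_k=\ln(\mathrm P_k/\mathrm Q)$. For $x,x'\in[s,p]$,
$$\mathrm{KL}(x\|x')=\int_x^{x'}\frac{v-x}{v(1-v)}\,dv\le\frac{(x-x')^2}{2s(1-p)},\qquad|\operatorname{logit}x-\operatorname{logit}x'|\le\frac{|x-x'|}{s(1-p)}.$$
With (12), these give $\mathbb E_{\mathrm Q}U_k\ge-\varrho\Phi$ and $\operatorname{Var}_{\mathrm Q}U_k\le2\varrho^2\Phi$. The same holds for $U_l$. Therefore $\mathbb E_{\mathrm Q}\min\{U_k,U_l\}\ge-\varrho\Phi-2\varrho\sqrt{2\Phi}$. By Jensen's inequality,
$$\sum_A\min\{\mathrm P_k(A),\mathrm P_l(A)\}=\mathbb E_{\mathrm Q}\,e^{\min\{U_k,U_l\}}\ge e^{-\varrho(\Phi+3\sqrt\Phi)}.$$
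Taking this value as $\Omega$ completes the proof. ∎

### A.4 Proof of Theorem 4.4

Let $g_{ij}=f_i-f_j$ and
$$F=Y^\top(L-\mathcal L)Y=\sum_{i<j}E_{ij}\,g_{ij}g_{ij}^\top.$$
We have $\|g_{ij}\|^2\le4\tau$ and $\sum_{i<j}g_{ij}g_{ij}^\top=Y^\top(NI-J)Y\preceq NI$. So the summands have norm at most $\Lambda=4\tau$, and $\|\mathbb EF^2\|\le V=4\tau pN$.

The matrix Bernstein inequality (Tropp, 2012) states that $\mathrm P(\|F\|\ge x)\le2m\exp(-x^2/(2V+2\Lambda x/3))$. Since $\gamma\le pN$,
$$\mathrm P(\|F\|\ge\gamma/2)\le2m\,e^{-\gamma^2/(40\tau pN)}\le N^{-\alpha}.$$

Suppose $\|F\|<\gamma/2$. By the proof of Lemma 4.1, the orthonormal columns of $U=Y^\top\Theta/\sqrt n$ span the lowest $K$ eigenvectors of $Y^\top\mathcal LY$. By Weyl's inequality, their eigenvalues lie at least $\gamma/2$ below the $(K+1)$th eigenvalue of $Y^\top LY$. The Frobenius form of the sine theorem (Davis and Kahan, 1970) bounds the sines of the principal angles by the residual divided by this separation:
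$$\|(I-ZZ^\top)U\|_F\le2\|FU\|_F/\gamma.$$
Hence $\|YZ-\Theta O/\sqrt n\|_F^2\le8\|FU\|_F^2/\gamma^2$ for some orthogonal $O$. Lemma A.1 with $\delta^2=2/n$ gives
$$NM\le64(2+\epsilon)\|FY^\top\Theta\|_F^2/\gamma^2.$$

Now $FY^\top\Theta=\sum_{i<j}E_{ij}\,g_{ij}(e_{\pi(i)}-e_{\pi(j)})^\top$, whose expected squared norm is at most $2pNm$. Inequality (9) applies with $\sigma^2=2pN$ and $\Lambda=\sqrt{8\tau}$. With probability at least $1-N^{-\alpha}$,
$$\|FY^\top\Theta\|_F^2\le C_\alpha(pNm+pN\ln N+\tau\ln^2N).$$
The hypothesis and $\gamma\le pN$ imply $\tau\ln N\le pN$, so the last term is at most the second. ∎

### A.5 Proof of Proposition 5.1

Fix $p>q>s>0$ and put $(\vartheta_1,\vartheta_2)=(1/4,3/4)$. The space $\mathcal F$ is spanned by $\mathbf 1$ and the vectors that sum to zero on each clique. Let $x_g$ be the unit vector that is supported on clique $g$ and takes opposite constant values on its two halves. Set
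$$a_g=s+(q-s)\vartheta_g,\qquad a_g'=a_g+(p-q)\vartheta_g/2.$$

First let $r=s$. On $\mathcal F$, the matrix $\mathcal L/N$ has eigenvalue $0$ on $\mathbf 1$ and $a_g$ on $x_g$. It has eigenvalue $a'_g$ on the zero-sum vectors supported on one half of clique $g$. The expected degree in clique $g$ is $Na_g'-p$, so the generalized eigenvalues tend to $0$, $a_g/a_g'$, and $1$.

We have $a_1<a_2$ and $a_2/a_2'<a_1/a_1'$. Thus the second eigenvector is $x_1$ for URepSC and $x_2$ for NRepSC. In both cases its eigenvalue is separated from the others by a constant.

Raising $r$ changes the expected Laplacian and degree matrices, divided by $N$, by $O(r-s)$ in norm. By the matrix Bernstein inequality, sampling changes them by $o(1)$ with probability $1-o(1)$. So, for small $r-s$, the first column of each embedding is constant. The second column is, after scaling, within $O(r-s)+o(1)$ of the corresponding $x_g$.

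The $k$-means cost of a partition on a vector $x$ is $\|(I-P')x\|^2$, where $P'$ averages over its clusters. On $x_g$ the true partition costs $1-\vartheta_g$. The partition that isolates one half of clique $g$ costs $(1-\vartheta_g)/(2-\vartheta_g)$. The ratio is $2-\vartheta_g\ge5/4>1+\epsilon$.

A partition with $M<\delta$ has $\|P'-P\|=O(\sqrt\delta)$. If $\delta$ and $r-s$ are small positive constants, such a partition is therefore not $(1+\epsilon)$-approximate. On the other hand, $\gamma\ge(r-s)N/2$ by Lemma 4.1, so Corollary 4.2 applies to RepSDP. ∎

## Appendix B: Proof of technical lemmas

### B.1 Proof of Lemma 4.1

If $\Theta^\top x=0$, then $\sum_{i<j\in\mathcal C_k}(x_i-x_j)^2=n_k\sum_{i\in\mathcal C_k}x_i^2$. Within a cluster, $W_{ij}$ lies between $\min\{p-q,r-s\}$ and $p$. Also, $\|L_W\|\le2\max_i\sum_{j\ne i}W_{ij}\le2\max_i\sum_j\mathcal A_{ij}$. These facts give part 1.

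For $x\in\mathcal F$ we have $Rx=RJx/N$. Hence $x^\top Rx'=x^\top JRJx'/N^2$ for $x,x'\in\mathcal F$. As $JRJ$ is a multiple of $J$ and $\Pi\mathbf 1=\mathbf 1$, part 2 follows.

If $\mathcal R$ is regular, then $B\mathbf 1=b_0\mathbf 1$ for some $b_0\ge0$, and $\Pi B\Pi=b_0J/N$. Therefore
$$Y^\top\mathcal LY=Y^\top\big(b_0(I-J/N)+L_W\big)Y.$$
Since $L_W\Theta=0$, the span of $Y^\top\Theta$ is invariant. The eigenvalues there are $0$ (once) and $b_0$ ($K-1$ times). On its orthogonal complement the smallest eigenvalue is $b_0+\gamma$. ∎

### B.2 Proof of Lemma A.1

Let $\bar U$ be obtained by replacing each row of $U$ with its assigned center. Then $\|\bar U-U\|_F^2\le(1+\epsilon)\|U^*-U\|_F^2$, and so $\|\bar U-U^*\|_F^2\le2(2+\epsilon)\|U-U^*\|_F^2$.

Call a node *bad* if its rows in $\bar U$ and $U^*$ are at least $\delta/2$ apart, and *good* otherwise. The number of bad nodes satisfies $N_{\rm bad}\le8(2+\epsilon)\|U-U^*\|_F^2/\delta^2$. Good nodes from different true clusters have different centers.

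Suppose $h$ true clusters have no good node, so that $hn_0\le N_{\rm bad}$. The good nodes of the other $K-h$ clusters use disjoint sets of centers. Hence at most $h$ of these clusters use more than one center. Match each of the rest to its unique center, and extend the matching to a permutation. It makes at most $N_{\rm bad}+hn\le2\beta N_{\rm bad}$ mistakes. ∎

### B.3 Proof of Lemma A.2

*Size of the error.* The entries of $\hat X$ lie in $[0,1]$. So the entries of $\Delta$ lie in $[-1,0]$ within clusters and in $[0,1]$ across clusters. They sum to zero. Define
$$\omega_{ik}=(\Delta\theta_k)_i/n_k,\qquad\rho_i=-\omega_{i\pi(i)}\in[0,1].$$
Expanding the definition of $\Psi$ gives
$$\Psi_{ii}=2\rho_i-(P\rho)_i\le2,\qquad t=\sum_i\rho_i.\tag{13}$$
Consequently $\|\Delta\|_F^2\le\|\Delta\|_1=2\sum_in_{\pi(i)}\rho_i\le2nt$. It also follows that $\|\omega\|_1\le2\beta t$ and $\|\omega\|_\infty\le1$.

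*Signal.* We have $\Delta=\Pi\Delta\Pi$ and $\langle J,\Delta\rangle=0$, so $\langle B,\Delta\rangle=0$ by Lemma 4.1. The diagonal of $\Delta$ vanishes and $L_WP=0$. Hence
$$\langle\mathcal A,\Delta\rangle=\langle W,\Delta\rangle=-\langle L_W,\hat X\rangle=-\langle L_W,\Psi\rangle\le-\gamma t.$$
The last step holds because $\Psi\succeq0$ has range in $\mathcal F\cap\mathrm{null}\,\Theta^\top$. Optimality gives $\langle A,\Delta\rangle\ge0$, and therefore $\gamma t\le\langle\Pi E\Pi,\Delta\rangle$.

*Noise.* Write $\Delta=\Psi+P\Delta+\Delta P-P\Delta P$. By (4) and (13), $\langle\Pi E\Pi,\Psi\rangle\le4\eta t+2\|y\|_1$. Thus
$$(\gamma-4\eta)\,t\le2\|y\|_1+\langle\xi,\,2\omega-P\omega\rangle.\tag{14}$$
As $P$ is doubly stochastic, $\|2\omega-P\omega\|_1\le6\beta t$ and $\|2\omega-P\omega\|_\infty\le3$. Using $|\xi_{ik}|\le u+(|\xi_{ik}|-u)_+$ in (14) proves (5).

*Proof of (6).* Put $\xi_i^+=\max_k\xi_{ik}$, $\chi_i=\xi_i^+-\xi_{i\pi(i)}$, and $\psi_i=\sum_k\omega_{ik}$. Since $\omega_{ik}\ge0$ for $k\ne\pi(i)$,
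$$\langle\xi,2\omega-P\omega\rangle\le2\langle\chi,\rho\rangle+2\langle\xi^+,\psi\rangle-\langle P\xi,\omega\rangle.\tag{15}$$
We bound the three terms using $\|Px\|_\infty\le\|x\|/\sqrt{n_0}$, together with $\|\xi^+\|\le\|\xi\|_F$, $\|\chi\|\le2\|\xi\|_F$, and $\|\psi\|_1\le2\beta t$.

The last term is at most $2\beta\Xi t$. For the first, (13) gives
$$2\langle\chi,\rho\rangle=\sum_i\chi_i\Psi_{ii}+\langle P\chi,\rho\rangle\le ut+2\sum_i(\chi_i-u)_++2\Xi t.$$

For the middle term, let $\tilde X=\hat X-J/K\succeq0$ and $\phi=\sum_k\theta_k/n_k$. As $X^*\phi=\mathbf 1=J\phi/K$, we have $\psi=\Delta\phi=\tilde X\phi$. Moreover, $(I-P)\tilde X(I-P)=\Psi$ and $\phi^\top\tilde X\phi=\langle\phi,\psi\rangle\le2\beta t/n_0$. The Cauchy–Schwarz inequality for the form $\tilde X$ gives
$$\langle\xi^+,\psi\rangle=\langle P\xi^+,\psi\rangle+\langle(I-P)\xi^+,\tilde X\phi\rangle\le2\beta\Xi t+\sqrt{t}\,\|\xi\|_F\sqrt{2\beta t/n_0}\le4\beta\Xi t.$$

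The multiples of $\Xi t$ in (15) add up to at most $10\beta+2\le12\beta$. Finally, $(\chi_i-u)_+\le\sum_k(\xi_{ik}-\xi_{i\pi(i)}-u)_+$. Substituting into (14) proves (6). ∎

### B.4 Proof of Lemma A.3

We reveal the entries of $E$ one at a time and raise a diagonal barrier so that it stays above the partial sum. Let
$$\kappa=\max\big\{1,\ c_0\min\{\eta^2/\nu_*,\,\eta/\tau\}\big\},$$
where $c_0$ is a small universal constant. For a pair $e=\{i,j\}$ put $N_e=f_if_j^\top+f_jf_i^\top$, so that $Y^\top EY=\sum_eE_eN_e$.

Order the $T=\binom N2$ pairs uniformly at random, independently of $A$. Split the list into halves of sizes $\lceil T/2\rceil$ and $\lfloor T/2\rfloor$, and treat each half separately. Given the history within a half, the next pair is uniform over at least $T/2$ unused pairs. So each pair has conditional probability at most $2/T$, and its entry is independent of that history.

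**The process.** We maintain vectors $g,g'\ge0$, initially zero, and the matrix
$$H=\eta I+Y^\top\mathrm{diag}(g+g')Y-\sum_{e\text{ revealed}}E_eN_e.$$
At the start of a step, set
$$G=H^{-1},\qquad\Gamma_i=f_i^\top Gf_i,\qquad Q_i=\Sigma_i^{1/2}G\,\Sigma_i^{1/2},\qquad h_i=\operatorname{tr}Q_i+\kappa\|Q_i\|.$$
Call $\{i,j\}$ *safe* if $\Gamma_i,\Gamma_j\le1/(8\kappa)$. The step has two parts.

- **(a)** Increase every $g_i$ by $12h_i/T$.
- **(b)** Reveal the next pair $e=\{i,j\}$ and its entry $E_e$. If $e$ is unsafe, increase $g_i'$ and $g_j'$ by $|E_e|$.

**Claim.** The matrix $H$ stays positive definite. For each fixed $x\neq0$, the process $(x^\top H^{-1}x)^\kappa$ is a supermartingale.

To prove this, let $\bar G\preceq G$ be the inverse of $H$ after part (a). Define
$$v=\frac{\bar G^{1/2}x}{\|\bar G^{1/2}x\|},\qquad\zeta_i=f_i^\top\bar G^{1/2}v,\qquad\Upsilon=\frac{12}T\sum_ih_i\zeta_i^2.$$
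The matrix $O=\frac{12}T\bar G^{1/2}Y^\top\mathrm{diag}(h)Y\bar G^{1/2}$ satisfies $0\preceq O\prec I$ and $G=\bar G^{1/2}(I-O)^{-1}\bar G^{1/2}$. Since $(I-O)^{-1}\succeq I+O$,
$$x^\top Gx\ge(1+\Upsilon)\,x^\top\bar Gx.\tag{16}$$

Let $\varphi$ be the factor by which part (b) multiplies $x^\top H^{-1}x$.

*Case 1: $e$ is unsafe.* Part (b) adds $|E_e|(f_i\mp f_j)(f_i\mp f_j)^\top\succeq0$ to $H$. So $H$ stays positive definite and $\varphi\le1$.

*Case 2: $e$ is safe.* The matrix $\tilde N=\bar G^{1/2}N_e\bar G^{1/2}$ has norm at most $2\sqrt{\Gamma_i\Gamma_j}\le1/(4\kappa)$. So $H$ stays positive definite and $\varphi=v^\top(I-E_e\tilde N)^{-1}v$. Put
$$a_1=v^\top\tilde Nv=2\zeta_i\zeta_j,\qquad a_2=\|\tilde Nv\|^2\le2(\Gamma_i\zeta_j^2+\Gamma_j\zeta_i^2).$$
The inequality $(1-z)^{-1}\le1+z+2z^2$, valid for $|z|\le1/2$, gives $\varphi^\kappa\le e^{U}$ with $U=\kappa(E_ea_1+2E_e^2a_2)$. Since $|a_1|\le1/(4\kappa)$ and $a_2\le1/(16\kappa^2)$, we have
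$$|U|\le1,\qquad U^2\le E_e^2\,(2\kappa^2a_1^2+a_2/2).$$
Now use $e^U\le1+U+U^2$, $\mathbb EE_e=0$, and $\mathbb EE_e^2\le\mathcal A_{ij}$. Conditionally on the history and on $e$,
$$\mathbb E\varphi^\kappa\le1+\kappa\mathcal A_{ij}(3a_2+2\kappa a_1^2).$$

Averaging over the next pair gives, conditionally on the history,
$$\mathbb E\varphi^\kappa\le1+\frac{2\kappa}T\sum_i\zeta_i^2\sum_j\mathcal A_{ij}(6\Gamma_j+4\kappa\zeta_j^2).$$
Here $\sum_j\mathcal A_{ij}\Gamma_j=\operatorname{tr}Q_i$, and
$$\sum_j\mathcal A_{ij}\zeta_j^2=v^\top\bar G^{1/2}\Sigma_i\bar G^{1/2}v\le\|\Sigma_i^{1/2}\bar G\,\Sigma_i^{1/2}\|\le\|Q_i\|.$$
Thus $\mathbb E\varphi^\kappa\le1+\kappa\Upsilon\le(1+\Upsilon)^\kappa$. Together with (16), this proves the claim. In particular, at every step and for every fixed $x$,
$$\mathbb E(x^\top Gx)^\kappa\le(\|x\|^2/\eta)^\kappa.\tag{17}$$

**The cost of part (a).** For $Q\succeq0$ and a standard Gaussian vector $z$,
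$$c(\operatorname{tr}Q+\kappa\|Q\|)\le\big(\mathbb E(z^\top Qz)^\kappa\big)^{1/\kappa}\le C(\operatorname{tr}Q+\kappa\|Q\|).$$
The lower bound follows from Jensen's inequality and from keeping only the top eigenvector of $Q$. The upper bound is Gaussian concentration for $\|Q^{1/2}z\|$.

Put $x=\Sigma_i^{1/2}z$ in (17), with $z$ independent of the process, and average over $z$. This gives $(\mathbb Eh_i^\kappa)^{1/\kappa}\le C(\nu+\kappa\nu_*)/\eta$ at every step. There are at most $T$ steps. By Minkowski's inequality, the final value of $g_i$ satisfies
$$\mathbb E(g_i-\eta)_+\le\eta\,\mathbb E(g_i/\eta)^\kappa\le\eta\Big(\frac{C_1(\nu+\kappa\nu_*)}{\eta^2}\Big)^\kappa$$
for a universal $C_1$. The base is at most $2C_1\kappa\nu/\eta^2$, because $\nu_*\le\nu$. If $\kappa>1$, it is also at most $C_1(\nu/\eta^2+c_0)\le1/e$, provided that $c_0$ is small and $\eta^2/\nu$ is large. Using the first bound for one factor and the second for the rest,
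$$\mathbb E(g_i-\eta)_+\le2C_1\kappa e^{1-\kappa}\,\nu/\eta.\tag{18}$$

**The cost of part (b).** By (17) with $x=f_j$, at every step $\mathrm P(\Gamma_j>1/(8\kappa))\le(8\kappa\tau_j/\eta)^\kappa$. Also $\mathbb E|E_{ij}|\le2\mathcal A_{ij}$. If $\kappa>1$, then $8\kappa\tau/\eta\le8c_0\le1/e$. Summing over the steps,
$$\mathbb E\|g'\|_1\le8\sum_{i,j}\mathcal A_{ij}\Big(\frac{8\kappa\tau_j}\eta\Big)^\kappa\le64\,\kappa e^{1-\kappa}\,N\nu/\eta.\tag{19}$$

**Conclusion.** At the end of a half we have $H\succ0$. The sum of $E_eN_e$ over that half is therefore at most
$$2\eta I+Y^\top\mathrm{diag}\big((g-\eta\mathbf 1)_++g'\big)Y.$$
Let $y$ be the sum of the vectors $(g-\eta\mathbf 1)_++g'$ from the two halves. Then (4) holds. The bound on $\mathbb E\|y\|_1$ follows from (18), (19), and $\kappa e^{1-\kappa}\le Ce^{-\kappa/2}$. ∎

### B.5 Proof of Lemma A.4

Let $a=\frac12e^{\lambda\Lambda}\lambda^2V$, so that $a\le\lambda^2V$. The inequality $e^z\le1+z+\frac12z^2e^{|z|}$ and independence give $\mathbb E\cosh\lambda Z\le e^a$. Hence $\mathbb E\cosh\lambda Z-1\le\lambda^2Ve^a$.

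The function $(\cosh\lambda z-1)/z$ increases on $(0,\infty)$. So, for all real $z$,
$$(|z|-u)_+\le u\,\frac{\cosh\lambda z-1}{\cosh\lambda u-1}.$$
Taking expectations,
$$\mathbb E(|Z|-u)_+\le\frac Vu\cdot\frac{(\lambda u)^2}{\cosh\lambda u-1}\,e^a.$$
Finally, $z^2/(\cosh z-1)\le C_\delta e^{-(1-\delta)z}$ for all $z>0$. ∎
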